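\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2.5cm]{geometry}
\usepackage[british]{babel}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title[Point sensors for the Cahn-Hilliard equation]{On the number of point sensors in feedback stabilisation for the Cahn-Hilliard equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many point sensors are needed to stabilise the forced Cahn-Hilliard equation on the unit cube, in dimension $d\le3$, towards every target trajectory bounded by $R$ in $W^{1,\infty}$. For sensors at the midpoints of a uniform grid, the necessary and sufficient number is of order $R^{d/2}$. If one sensor and one actuator for the total mass are added, then numbers of order $1$, $\log R$ and $R^{1/2}$ suffice in dimensions one, two and three. For interface parameters $\nu<\pi^{-2}$, the order $\log R$ is optimal among all placements of the sensors, and the order $R^{1/2}$ among all placements with one sensor per grid cell. The upper bounds are attained by explicit static feedback operators. The lower bounds hold for every feedback law that is inactive while the measured error vanishes. They come from pairs of distinct time-periodic solutions, with the same time-periodic forcing, that agree at all sensors for all times.
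\end{abstract}

\maketitle

\begin{quote}
\footnotesize
\textbf{Keywords:} Cahn-Hilliard equation, exponential stabilisation, pointwise measurements, determining nodes, lower bounds
\end{quote}

\section{Introduction}

The Cahn-Hilliard equation \cite{CH} describes how a binary mixture separates into phases while its mass is conserved; see \cite{Mir} for analysis and applications. Many of its trajectories are unstable and can only be tracked with the help of feedback. Egger, Fritz, Kunisch and Rodrigues \cite{EFKR} showed that finitely many point sensors and actuators achieve this. The number required by their analysis grows like a power of the Lipschitz bound $R$ of the target. Since the cubic term of the equation is monotone, it is not clear that large targets should be harder to track at all. In this paper, we ask whether this growth is real and what its order is.

\subsection{Related work}
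Foias and Temam \cite{FT} showed that finitely many nodal values determine the long-time behaviour of Navier-Stokes flows, and Jones and Titi \cite{JT} estimated their number from above. Foias and Kukavica \cite{FK} proved that four nodes suffice for the one-dimensional Kuramoto-Sivashinsky equation. Kalantarov et al.~\cite{KKZ} related the least number of general nonlinear determining functionals of an autonomous system to its equilibria, and pointed out the lack of lower bounds for the classical families of functionals. Azouani and Titi \cite{AT} and Azouani et al.~\cite{AOT} turned determining parameters into feedback laws and data assimilation schemes. Rodrigues and Seifu \cite{RS} constructed semiglobal observers from point measurements.

For the Cahn-Hilliard equation and related systems, data assimilation was studied by Diegel and Rebholz \cite{DR}, Del Sarto et al.~\cite{DHPZ} and Sun \cite{Sun}. Azmi et al.~\cite{AFR} proved semiglobal stabilisation to trajectories with distributed actuators. The closest result to ours is that of \cite{EFKR}, which is global, admits point sensors, and rests on a spectral condition. All these works give sufficient conditions. We are not aware of earlier lower bounds on the number of point sensors in terms of the size of the target.

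\subsection{Problem setting}
As in \cite{EFKR}, we study the closed-loop system
\begin{alignat}{2}
\partial_t y+\nu\Delta^2y-\Delta\varphi(y)&=h-\F(y-y_r)\qquad&&\text{in }\Omega,\ t>0,\label{eq:ch1}\\
\partial_ny=\partial_n\Delta y&=0&&\text{on }\partial\Omega,\ t>0,\label{eq:ch2}
\end{alignat}
with forcing $h$ and feedback operator $\F$. The target $y_r$ obeys the boundary conditions \eqref{eq:ch2} and
\begin{equation}\label{eq:target}
\partial_t y_r+\nu\Delta^2y_r-\Delta\varphi(y_r)=h_r .
\end{equation}
We divide $\Omega=(0,1)^d$ into $N=H^{-d}$ closed cubes $T$ of side $H$ and choose a node $x_T\in T$ in each of them. We write $\bar v$ for the mean of $v$ and $Iv$ for the piecewise constant function with values $v(x_T)$, and we set $Jv=Iv-\overline{Iv}$. The two feedback operators to be compared are
\begin{equation}\label{eq:feedback}
\langle\F_0z,v\rangle=\lambda\langle Iz,Iv\rangle,\qquad
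\langle\F_1z,v\rangle=\lambda\langle Jz,Jv\rangle+\lambda\bar z\bar v .
\end{equation}
The first is the pointwise feedback $\F_0z=\lambda\sum_T|T|z(x_T)\delta_{x_T}$ of \cite{EFKR}. In the second, the point actuators conserve mass, and one additional sensor and actuator take care of the mean. This additional pair stays inactive if $h=h_r$ and the initial mass is correct.

\subsection{Notation and main results}
We denote by $\|\cdot\|$ the norm of $L^2(\Omega)$, by $\langle\cdot,\cdot\rangle$ its scalar product or a duality pairing, and by $H_n^2$ the space of $v\in H^2(\Omega)$ with $\partial_nv=0$ on $\partial\Omega$. We further set
\[
\Theta_1(R)=1,\qquad\Theta_2(R)=\log R,\qquad\Theta_3(R)=R^{1/2}.
\]

\begin{assumption}\label{ass}
$\Omega=(0,1)^d$ with $d\le3$, $\nu>0$, $\varphi(y)=y^3-y$, and $R\ge3$. The target lies in $L^2(H^4)\cap H^1(L^2)$ on bounded time intervals, satisfies \eqref{eq:ch2}--\eqref{eq:target}, and $|y_r|\le R$, $|\nabla y_r|\le R$ for all times.
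\end{assumption}

We say that $\F$ \emph{stabilises with rate $\gamma$ and constant $K$} if, for every such target, every $y(0)\in L^2$ and every $h\in L^2_{loc}([0,\infty);L^2)$, problem \eqref{eq:ch1}--\eqref{eq:ch2} has a global weak solution for which $z=y-y_r$ satisfies
\begin{equation}\label{eq:est}
\|z(t)\|^2\le K\Big(e^{-\gamma t}\|z(0)\|^2+\int_0^te^{-\gamma(t-s)}\|h(s)-h_r(s)\|^2\,ds\Big),\qquad t\ge0.
\end{equation}
The obstruction to stabilisation is described by the following notion.

\begin{definition}
\emph{Twins} for a set $X\subset\overline\Omega$ are two distinct smooth functions $y,y_r$ with a common time period, which both satisfy Assumption~\ref{ass} with the same $h_r$, and which agree on $X$ at all times. They have \emph{equal mass} if also $\bar y=\bar y_r$ at all times.
\end{definition}

Suppose that a feedback law produces no input as long as the error measured on $X$ vanishes. Then the twin $y$ solves the closed-loop system with $h=h_r$ and does not approach $y_r$. This is so for any actuators and any gain, and also for nonlinear or dynamic laws. Twins of equal mass defeat such laws even if the mass is measured as well.

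\begin{theorem}[Point values only]\label{thm:1}
Let Assumption~\ref{ass} hold and $\gamma>0$. There are positive constants $C=C(\nu,\gamma)$ and $c=c(\nu)$ with the following properties.
\begin{enumerate}
\item[(i)] If $N\ge CR^{d/2}$ and $\lambda\ge CR^3$, then $\F_0$ stabilises with rate $\gamma$ and constant $K=1$, for any choice of $x_T\in T$.
\item[(ii)] If $N\le cR^{d/2}$, then there are twins for the set of cell midpoints.
\end{enumerate}
\end{theorem}

\begin{theorem}[Point values and mass]\label{thm:2}
Let Assumption~\ref{ass} hold, $\gamma>0$, and $\lambda=\frac{(2+\gamma)^2}{2\nu}+\gamma+1$. There are positive constants $C=C(\nu,\gamma)$ and $c=c(\nu)$ with the following properties.
\begin{enumerate}
\item[(i)] If $N\ge C\Theta_d(R)$, then $\F_1$ stabilises with rate $\gamma$ and constant $K=CR^3$, for any choice of $x_T\in T$.
\item[(ii)] Let $d\in\{2,3\}$, $\nu<\pi^{-2}$ and $N\le c\,\Theta_d(R)$. Then there are twins of equal mass for any choice of $x_T\in T$. If $d=2$, they exist for every set of $N$ points in $\overline\Omega$.
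\end{enumerate}
\end{theorem}

\begin{remark}
The spectral condition of \cite{EFKR} reads $\nu\|\Delta z\|^2+2\langle\F z,z\rangle\ge(C^*+\gamma)\|z\|^2$, with $C^*$ of order $R^{8/3}$. By the min-max principle, it forces the rank of $\F$ to be at least of order $R^{2d/3}$. For fixed $\nu$ and $\gamma$, the sensor counts compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
&$d=1$&$d=2$&$d=3$\\\hline
spectral condition of \cite{EFKR}, at least&$R^{2/3}$&$R^{4/3}$&$R^2$\\
Theorem~\ref{thm:1}, point values only&$R^{1/2}$&$R$&$R^{3/2}$\\
Theorem~\ref{thm:2}, point values and mass&$1$&$\log R$&$R^{1/2}$
\end{tabular}
\end{center}
With averages over whole cells in place of point values, a number independent of $R$ suffices; see Remark~\ref{rem:avg}. The growth in $R$ is thus caused by the way of measuring.
\end{remark}

\begin{remark}
The lower bounds concern the worst case in the class of targets of \cite{EFKR}, where the size of $h_r$ is not restricted. Our twins are driven by a time-dependent forcing and need not stay in $[-1,1]$. We claim no lower bound for unforced targets.
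\end{remark}

\subsection{Outline of the manuscript}
Section~\ref{sec:upper} proves the first parts of both theorems by energy estimates. In Section~\ref{sec:cloak}, we construct a local time-periodic perturbation that vanishes on a given cluster of points. In Section~\ref{sec:lower}, copies of it are assembled into twins.

\section{Proof of the stability estimates}\label{sec:upper}

\subsection{Galerkin approximation}
With $g_r=h-h_r$, the weak form of the equation for $z=y-y_r$ is
\begin{equation}\label{eq:var}
\langle\partial_tz,v\rangle+\nu\langle\Delta z,\Delta v\rangle+\langle\F z,v\rangle
=\langle g_r,v\rangle+\langle y^3-y_r^3-z,\Delta v\rangle,\qquad v\in H_n^2 .
\end{equation}
We use the following result from \cite[Section~2]{EFKR}. Let $\F:H_n^2\to(H_n^2)'$ be linear, continuous and positive semi-definite, as are $\F_0$ and $\F_1$. Then the Galerkin approximations of \eqref{eq:var} by Neumann eigenfunctions, with $L^2$-projected initial values, exist globally. On bounded time intervals they are bounded in $L^\infty(L^2)\cap L^2(H_n^2)\cap W^{1,4/3}((H_n^2)')$, and a subsequence converges to a weak solution in this class.

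These bounds imply weak convergence in $L^2$ at every time. It therefore suffices to prove \eqref{eq:est} for a Galerkin approximation, which we again call $z$, with $y=y_r+z$. The Galerkin space contains the constants, and the inverse Neumann Laplacian preserves its mean-free part. All test functions used below are thus admissible. For $v\in H_n^2$, expansion in cosines gives
\[
\|D^2v\|=\|\Delta v\|,\qquad\|\nabla v\|^2\le\|v\|\|\Delta v\|,\qquad\|v-\bar v\|\le\|\nabla v\|\le\|\Delta v\|.
\]

\subsection{Interpolation estimates}
The first lemma is a local form of the inequalities of Brezis and Gallouet \cite{BG} and of Agmon.

\begin{lemma}\label{lem:int}
Let $v\in H_n^2$ and $0<\eps\le1/e$. With $\eta^2=C(H^2+H^d\Theta_d(1/\eps))$, we have
\begin{align}
\|v-Iv\|^2&\le\eta^2\big(\|\nabla v\|^2+\eps\|\Delta v\|^2\big),\label{eq:int1}\\
\|v\|^2&\le4\|Iv\|^2+CH^4\|\Delta v\|^2.\label{eq:int2}
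\end{align}
\end{lemma}

\begin{proof}
Let $u\in H^2(\Omega)$ and $0<\delta\le1/e$. Extend $u-\bar u$ to $\R^d$ by an operator that is bounded in both $H^1$ and $H^2$. We have $\int_{\R^d}(1+|\xi|^2+\delta|\xi|^4)^{-1}d\xi\le C\Theta_d(1/\delta)$. Fourier inversion and the Cauchy-Schwarz inequality therefore yield
\[
(\osc u)^2\le C\Theta_d(1/\delta)\big(\|\nabla u\|^2+\delta\|D^2u\|^2\big).
\]
Scaling to the cells and summing, we obtain
\[
\|v-Iv\|^2\le CH^2\Theta_d(1/\delta)\big(\|\nabla v\|^2+\delta H^2\|\Delta v\|^2\big).
\]
The choice $\delta=\min\{\eps/H^2,1/e\}$ gives \eqref{eq:int1}. The choice $\delta=1/e$, together with $\|\nabla v\|^2\le\|v\|\|\Delta v\|$ and Young's inequality, gives \eqref{eq:int2}.
\end{proof}

The second lemma extracts cubic bounds from the dissipation of the nonlinear term.

\begin{lemma}\label{lem:cubic}
Let $RH^2\le1$, $\omega_T=\osc_Tz$ and $\D_0=\|y\nabla z\|^2+\|\Delta z\|^2$. Then
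\[
\|\nabla z\|_{L^3}^3\le C\D_0+R\|\nabla z\|^2,\qquad
\sum\nolimits_T|T|\,\omega_T^3\le CH^3\D_0+CH\|\nabla z\|^2.
\]
\end{lemma}

\begin{proof}
Write $|\nabla z|^3=|\nabla z|\nabla z\cdot(\nabla y-\nabla y_r)$ and integrate the first term by parts. This bounds $\|\nabla z\|_{L^3}^3$ by $C\int|y||\nabla z||D^2z|+R\|\nabla z\|^2$ and proves the first claim.

For the second claim, we first show that
\begin{equation}\label{eq:osc}
(\osc u)^3\le C\|u\nabla u\|\,\|\nabla u\|_{H^1}\qquad\text{for all }u\in H^2(\Omega).
\end{equation}
Choose a value $u_0$ of $u$ such that $u_0|u_0|$ is the mean of $u|u|$. Since $|u-u_0|^2\le2\big|u|u|-u_0|u_0|\big|$, the Sobolev-Poincar\'e inequality gives $\|u-u_0\|_{L^{12}}^2\le C\|u\nabla u\|$. The $C^{1/2}$-seminorm of $u$ is at most $S=C\|\nabla u\|_{H^1}$, and $A=\max|u-u_0|\le CS$. Hence $|u-u_0|\ge A/2$ on a set of measure at least $c(A/S)^{2d}\ge c'(A/S)^6$. It follows that $A^3\le CS\|u-u_0\|_{L^{12}}^2$, which proves \eqref{eq:osc}.

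Now let $T=x_0+H\overline\Omega$ and $v=y_r(x_T)+z$. Applying \eqref{eq:osc} to $u(\xi)=Hv(x_0+H\xi)$ yields
\[
|T|\,\omega_T^3\le CH^3\int_T\big(v^2|\nabla z|^2+|D^2z|^2\big)+CH\int_T|\nabla z|^2.
\]
On $T$ we have $v^2\le2y^2+CR^2H^2\le2y^2+CH^{-2}$. Summation over $T$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}(i)}
We start from the identity
\begin{equation}\label{eq:grad}
\nabla(y^3-y_r^3)\cdot\nabla z=3y^2|\nabla z|^2+3(y^2-y_r^2)\nabla y_r\cdot\nabla z,
\end{equation}
where $y^2-y_r^2=2yz-z^2$. On a cell $T$ we have
\[
z^2\le2|y||z|+4R|Iz|+4\omega_T^2 .
\]
Indeed, $|z|\ge2R$ implies $|z|\le2|y|$, and for $|z|<2R$ we use that $|z|\le2|Iz|$ or $|z|\le2\omega_T$. For any $\kappa>0$, the modulus of the last term in \eqref{eq:grad} is hence at most
\begin{multline*}
12R\big(|y||z|+R|Iz|+\omega_T^2\big)|\nabla z|\\
\le y^2|\nabla z|^2+36R^2z^2+R^3|Iz|^2+36R|\nabla z|^2+\kappa|\nabla z|^3+C_\kappa R^{3/2}\omega_T^3 .
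\end{multline*}
We integrate and apply Lemma~\ref{lem:cubic}. Choosing first $\kappa$ and then $RH^2$ small, depending on $\nu$, we find
\[
-\langle\nabla(y^3-y_r^3),\nabla z\rangle\le\tfrac\nu4\|\Delta z\|^2+CR\|\nabla z\|^2+CR^2\|z\|^2+R^3\|Iz\|^2.
\]
Testing \eqref{eq:var} with $z$ and using $\|\nabla z\|^2\le\|z\|\|\Delta z\|$ now gives
\[
\frac12\frac d{dt}\|z\|^2+\frac\nu2\|\Delta z\|^2+(\lambda-R^3)\|Iz\|^2\le CR^2\|z\|^2+\frac12\|g_r\|^2 .
\]
If $RH^2$ is small and $\lambda R^{-3}$ is large, depending on $\nu$ and $\gamma$, then \eqref{eq:int2} turns this into $\frac d{dt}\|z\|^2+\gamma\|z\|^2\le\|g_r\|^2$. Gr\"onwall's inequality yields \eqref{eq:est} with $K=1$. \qed

\subsection{Proof of Theorem~\ref{thm:2}(i)}
The cubic term is monotone in $H^{-1}$ for solutions of equal mass; see \cite{Mir}. The corresponding dissipation does not control point values when $d\ge2$, so we add a small multiple of the $L^2$-estimate. Let $w=z-\bar z$, and let $\psi\in H_n^2$ solve $-\Delta\psi=w$ with $\bar\psi=0$. Fix $\eps_0\in(0,1]$ with $73\eps_0^2+\eps_0\le\nu/4$ and set
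\[
\eps=\eps_0/R,\qquad E=\|\nabla\psi\|^2+\eps\|w\|^2,\qquad\D=\|\nabla w\|^2+\eps\|\Delta w\|^2 .
\]

We first treat the nonlinearity. Put $\tilde y=y_r+\bar z=y-w$ and $b=y^2+y\tilde y+\tilde y^2$, so that $b\ge\frac34\max\{\tilde y^2,(y+\tilde y)^2\}$. From $y^3-y_r^3=bw+3\bar zy_r\tilde y+\bar z^3$ and $\bar w=0$, we get
\begin{equation}\label{eq:n1}
\langle y^3-y_r^3,w\rangle\ge\frac12\int_\Omega bw^2-6R^2\bar z^2 .
\end{equation}
Next, $y^2-y_r^2=w(y+\tilde y)+\bar z(\tilde y+y_r)$. If $|\bar z|\le2R$, the last term is bounded by $4R|\bar z|$. Otherwise $|\bar z|\le2|\tilde y|$, and it is bounded by $|\bar z|(|y|+R)+2|\tilde y||w|$. In both cases,
\[
|y^2-y_r^2|\le4\sqrt b\,|w|+|\bar z|(|y|+4R).
\]
By \eqref{eq:grad} and Young's inequality, this implies
\begin{equation}\label{eq:n2}
\eps\langle\nabla(y^3-y_r^3),\nabla w\rangle\ge-\frac12\int_\Omega bw^2-73\eps_0^2\|\nabla w\|^2-37R^2\bar z^2 .
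\end{equation}

We turn to the feedback. For both $v=w$ and $v=\psi$, we have $\|v\|\le\D^{1/2}$ and, by \eqref{eq:int1}, $\|Jv-v\|\le\|Iv-v\|\le\eta\D^{1/2}$. Therefore
\[
\langle\F_1z,\psi+\eps w\rangle\ge\lambda\langle Jw,J\psi\rangle\ge\lambda\|\nabla\psi\|^2-\lambda(2\eta+\eta^2)\D .
\]
Since $\eta^2\le C(\nu)(N^{-2/d}+\Theta_d(R)/N)$, the condition on $N$ ensures that $\lambda(2\eta+\eta^2)\le\nu/4$.

Testing \eqref{eq:var} with $\psi+\eps w$ and using \eqref{eq:n1}--\eqref{eq:n2}, we arrive at
\[
\tfrac12E'+\tfrac\nu2\D+\lambda\|\nabla\psi\|^2\le2\|w\|^2+43R^2\bar z^2+\|g_r\|^2 .
\]
We have $E\le2\|w\|^2$ and $\|w\|^2\le\|\nabla w\|\|\nabla\psi\|$. The choice of $\lambda$ gives $(2+\gamma)\|w\|^2\le\frac\nu2\|\nabla w\|^2+\lambda\|\nabla\psi\|^2$, and thus
\[
E'+\gamma E\le86R^2\bar z^2+2\|g_r\|^2 .
\]
Testing with $1$ gives $\bar z'=-\lambda\bar z+\bar g_r$, so that $(\bar z^2)'+(\gamma+1)\bar z^2\le\|g_r\|^2$. Hence $E_*=E+86R^2\bar z^2$ satisfies
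\[
E_*'+\gamma E_*\le88R^2\|g_r\|^2,\qquad\eps\|z\|^2\le E_*\le88R^2\|z\|^2 .
\]
This proves \eqref{eq:est} with $K=88R^3/\eps_0$. \qed

\begin{remark}\label{rem:avg}
If $Iv$ is defined by averages over the cells, then $\F_0=\F_1$ and \eqref{eq:int1} holds with $\eta=CH$. The same proof then works with $N$ independent of $R$. We also note that both proofs above apply directly to smooth solutions. Twins therefore do not exist under the conditions of Theorem~\ref{thm:1}(i), and twins of equal mass do not exist under those of Theorem~\ref{thm:2}(i).
\end{remark}

\section{Construction of invisible perturbations}\label{sec:cloak}

We construct the difference of the twins first and read off the target afterwards. Patching a solution together and then defining the coefficient as a quotient is a familiar device from counterexamples to unique continuation; see \cite{Mes}. The difficulty here is that the coefficient must obey a lower bound.

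\subsection{Reduction to a linear problem}
We call smooth real functions $(z,\mu,a)$ with a common time period a \emph{triple} if
\begin{equation}\label{eq:triple}
\partial_tz=\Delta\mu,\qquad\mu+\Delta z=az .
\end{equation}
Triples are preserved by translations, by multiplying $(z,\mu)$ by a constant, and by the scaling
\begin{equation}\label{eq:scale}
(z,\mu,a)\mapsto(z,\rho^{-2}\mu,\rho^{-2}a)(x/\rho,t/\rho^4).
\end{equation}

\begin{lemma}\label{lem:twins}
Let $(z,\mu,a)$ be a triple on $\R^d$ that is even across all planes $x_i\in\Z$. Assume that $z\not\equiv0$, that $z$ vanishes on $X\subset\overline\Omega$ at all times, and that
\[
1+\nu a>0,\qquad|a|+|D^2a|\le A^2\quad\text{with }A\ge1.
\]
Then twins for $X$ exist whenever $R\ge C(\nu)A$. They have equal mass if $\bar z\equiv0$.
\end{lemma}

\begin{proof}
All functions are periodic in space and time. After multiplying $(z,\mu)$ by a small constant, we may assume that $|z|+|\nabla z|\le1$ and that $q=\frac13(1+\nu a-\frac14z^2)$ is positive with $q+|D^2q|\le CA^2$. Taylor's formula gives Glaeser's inequality $|\nabla q|^2\le2q\sup|D^2q|$; see \cite{Gla}. Hence $\sqrt q$ and $\nabla\sqrt q$ are bounded by $CA$. We set
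\[
y=(\sqrt q+\tfrac12z)(x,\nu t),\qquad y_r=(\sqrt q-\tfrac12z)(x,\nu t),
\]
and define $h_r$ by \eqref{eq:target}. Both functions satisfy \eqref{eq:ch2} by symmetry. Moreover, $\varphi(y)-\varphi(y_r)=(3q+\frac14z^2-1)z=\nu az$. By \eqref{eq:triple}, $y$ solves \eqref{eq:target} with the same $h_r$.
\end{proof}

Because of the scaling \eqref{eq:scale}, a triple that is to be used on small scales must have $a\ge0$. We want $z$ to vanish at the sensors and to be positive further out. For stationary triples with $\mu=0$, this contradicts the maximum principle. We shall start with a stationary function that vanishes at the sensors and use oscillations in time to remove its negative part.

\subsection{Stationary cores}
Let $r=|x|$, and let $B_s$ be the ball $\{r<s\}$. We fix a smooth function $\beta=\beta(r)$ with values in $[0,1]$, such that $\beta=0$ for $r\le\frac12$ and $\beta=1$ for $r\ge1$. Let $\ell$ be one of the functions $1$ and $x_1$. A function has \emph{parity $\ell$} if it transforms like $\ell$ under all reflections $x_i\mapsto-x_i$. A smooth function of parity $\ell$ can be divided by $\ell$ at the cost of one derivative.

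\begin{definition}
A \emph{core of order $m\ge1$} is a smooth function $G$ on $\R^d$ of parity $\ell$ with
\[
c_0+\Delta G=\beta G,\qquad\|G\|_{C^8(B_4)}\le e^m,\qquad|G|+|\nabla G|\ge e^{-m}\quad\text{for }1\le r\le2 .
\]
Here $c_0\in\{0,1\}$, and $c_0=0$ if $\ell=x_1$.
\end{definition}

\begin{lemma}\label{lem:core}
Let $d\in\{2,3\}$. There are constants $\delta\in(0,\frac18]$ and $C$ with the following property. For either parity and any set $Y\subset\overline{B_\delta}$ of $k\ge1$ points, there is a core of order $Ck$ with $c_0=0$ that vanishes on $Y$.
\end{lemma}

\begin{proof}
We add to $Y$ all its images under coordinate reflections, which leaves $k'\le8k$ points. Let $m=2k'$ if $\ell=1$ and $m=2k'+1$ otherwise. For $2\le j\le d$, set $w_j=x_1+\ii x_j$ and $\Pi_j(w)=\prod_{\xi\in Y}(w-w_j(\xi))$. The remainder of $w^m$ on division by $\Pi_j$ is given by Hermite's formula
\[
S_j(w)=\frac1{2\pi\ii}\oint_{|\zeta|=2\delta}\frac{\zeta^m}{\Pi_j(\zeta)}\,\frac{\Pi_j(\zeta)-\Pi_j(w)}{\zeta-w}\,d\zeta .
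\]
For $|w|=1$, this shows $|S_j(w)|\le(2\delta)^m(2/\delta)^{k'}\le(8\delta)^{m/2}$. The coefficients of $S_j$ obey the same bound. The roots of $\Pi_j$ are invariant under conjugation and negation, so $S_j$ has real coefficients and $S_j(-w)=(-1)^mS_j(w)$. Consequently, the harmonic polynomial
\[
P=\sum\nolimits_{j=2}^d\re\big(w_j^m-S_j(w_j)\big)
\]
has parity $\ell$ and vanishes on $Y$. Let $P_l$ be its homogeneous part of degree $l$. Then $P_m=\sum_j\re w_j^m$, and $\|P_l\|_{C^8(B_4)}\le C^m\delta^{m/2}$ for $l<m$.

We claim that $|\nabla P_m|\ge C^{-m}$ for $r\ge1$. For $d=2$ this is clear. For $d=3$, we may assume $x_2\ge x_3\ge0$, so that $|w_2|\ge r/\sqrt2$. The ratio $q=w_3/w_2$ satisfies $|1-q|^2\le1-|q|^2$. If $|1-q|\le1/m$, then $|1-q^{m-1}|\le1$ and so $|1+q^{m-1}|\ge1$. Otherwise, $|1+q^{m-1}|\ge1-|q|\ge1/(2m^2)$. The claim now follows from
\[
(\partial_1-\ii\partial_2-\ii\partial_3)P_m=m\,w_2^{m-1}(1+q^{m-1}).
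\]

Finally, let $f_l$ solve $f_l''+\frac{2l+d-1}rf_l'=\beta f_l$ with $f_l=1$ for $r\le\frac12$. Then $f_l'\ge0$ and $f_l''\le f_l$, so that $1\le f_l\le\cosh r$ and $f_l'\le\sinh r$. By the equation, the derivatives up to order eight are bounded on $[0,4]$ by $Cm^8$. The function $G=\sum_lf_l(r)P_l$ solves $\Delta G=\beta G$, equals $P$ on $B_{1/2}$, and satisfies $\|G\|_{C^8(B_4)}\le C^m$. For $1\le r\le2$, we have
\[
|G|+|\nabla G|\ge c|\nabla P_m|-C^m\delta^{m/2}.
\]
The constants do not depend on $\delta$, so a small $\delta$ gives the required lower bound.
\end{proof}

\subsection{The oscillating shell}
The next lemma is the main step towards both lower bounds.

\begin{lemma}\label{lem:cloak}
There are constants $C_0$ and $C$ such that, for every core $G$ of order $m$ and every $n\ge C_0m$, there is a triple on $\R^d$ of period $2\pi n^{-4}$ with the following properties. The functions $z,\mu$ have parity $\ell$, the function $a$ has parity $1$, and, for some $c_*>0$ and $r_*\in(3,\frac72)$,
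\begin{enumerate}
\item[(a)] $z=c_*G$ in $B_1$;
\item[(b)] $z=\ell\cdot(r-r_*)$ and $\mu=c_*c_0$ for $r\ge4$;
\item[(c)] $a\ge0$ everywhere, and $|a|+|D^2a|\le Cn^4$ in $B_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d'=d$ if $\ell=1$ and $d'=d+2$ otherwise. For radial $Z$, we have $\Delta(\ell Z)=\ell\LL Z$ with $\LL=\partial_r^2+\frac{d'-1}r\partial_r$. We use the stretched variables $s=n(r-3)$ and $\tau=n^4t$, in which
\[
\LL=n^2\Big(\partial_s^2+\frac{d'-1}{3n+s}\,\partial_s\Big).
\]
The constants in the estimates are independent of $m$ and $n$, and $C_0$ is enlarged finitely many times.

\emph{Step 1. An oscillation that is positive on a moving sphere.}
Let $\kappa_1,\kappa_2$ be the roots of $\kappa^4-n^{-2}\kappa^2+\ii=0$ that tend to $e^{-\ii\pi/8}$ and $e^{3\ii\pi/8}$ as $n\to\infty$. Let $\kappa_3$ be the root of $\kappa^4-n^{-2}\kappa^2+2\ii=0$ that tends to $2^{1/4}e^{-\ii\pi/8}$. For large $n$, all three have real part greater than $3/8$.

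Let $E_j$ be the multiple of $r^{1-d'/2}I_{d'/2-1}(n\kappa_jr)$ with $E_j(3)=1$, where $I_\alpha$ is the modified Bessel function. Then $\LL E_j=n^2\kappa_j^2E_j$. On closed subsectors of $\{\re\zeta>0\}$, one has $I_\alpha(\zeta)=(2\pi\zeta)^{-1/2}e^\zeta(1+O(1/|\zeta|))$ as $|\zeta|\to\infty$; see \cite[(10.40.1)]{NIST}. Together with Cauchy's estimates, this gives
\begin{equation}\label{eq:bessel}
\partial_s^qE_j=(3/r)^{(d'-1)/2}e^{\kappa_js}\big(\kappa_j^q+O(1/n)\big),\qquad1\le r\le4,
\end{equation}
for every fixed $q\ge0$. For $0<\sigma\le\frac14$, define
\[
U=\re\Big(2\,\frac{E_1-E_2}{\kappa_1-\kappa_2}\,e^{\ii\tau}-\sigma E_3e^{2\ii\tau}\Big),
\]
and let $W$ be the same expression with each $E_j$ replaced by $(n\kappa_j)^{-2}E_j$. By the choice of the roots,
\begin{equation}\label{eq:W}
\LL W=U,\qquad(\partial_t+\LL^2)W=U .
\end{equation}
By \eqref{eq:bessel}, every fixed derivative of $W$ in $(x,t)$ is $O(e^{-n/3})$ for $1\le r\le2$. For bounded $s$, the functions $U$ and $n^2W$ converge as $n\to\infty$, together with all derivatives in $(s,\tau)$. Near $s=0$, the limit of $U$ is
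\[
2s\cos\tau-\sigma\cos2\tau+O(s^2+\sigma|s|),
\]
which equals $\sigma+O(\sigma^2)$ at $s=\sigma\cos\tau$. We put $\hat s=s-\sigma\cos\tau$ and fix $\sigma$ and $\sigma_1>0$ so small that, for all large $n$,
\begin{equation}\label{eq:corridor}
U\ge\sigma/2\qquad\text{where }|\hat s|\le\sigma_1 .
\end{equation}

\emph{Step 2. Switching the oscillation on.}
Let $\eps=e^{-n/6}$, and let $\chi_1(r)$ be a cut-off that vanishes for $r\le\frac54$ and equals $1$ for $r\ge\frac74$. Set
\[
W_1=\eps^{-1}\chi_1\ell W,\qquad\hat z=G+\Delta W_1,\qquad F=(\partial_t+\Delta^2-\beta\Delta)W_1 .
\]
By \eqref{eq:W}, the defect $F$ is supported in $\frac54\le r\le\frac74$. For $1\le r\le2$, the functions $F$ and $\hat z-G$ are $O(e^{-n/6})$ in $C^8$. In particular, $|\hat z|+|\nabla\hat z|\ge\frac12e^{-m}$ there. To absorb the defect into the coefficient $a$, we must make it divisible by $\hat z$. This is done by the corrector
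\[
W_2=\phi\,\hat z^4,\qquad\phi=-\frac F{24(|\nabla\hat z|^4+\hat z^4)},
\]
extended by zero. It has parity $\ell$. In the Leibniz expansion of $(\partial_t+\Delta^2)W_2$, the only term without a factor $\hat z$ is $24\phi|\nabla\hat z|^4=-F-24\phi\hat z^4$. Therefore
\[
\Delta W_2=A_1\hat z,\qquad F+(\partial_t+\Delta^2)W_2=A_2\hat z .
\]
Here $A_1,A_2$ are linear in the derivatives of $\phi$ and polynomial in those of $\hat z$, all of order at most four. They are supported in $\frac54\le r\le\frac74$, and $\|A_j\|_{C^2}\le Ce^{Cm-n/6}\le\frac12$. It follows that
\[
z=\eps(\hat z+\Delta W_2),\qquad\mu=\eps\big(c_0+\partial_t(W_1+W_2)\big),\qquad a=\frac{\beta+A_2}{1+A_1}
\]
is a triple, with $a\ge0$ bounded in $C^2$. We have $z=\eps G$ in $B_1$. For $r\ge\frac74$, the triple equals $(\eps G+\ell U,\ \eps c_0+\ell\partial_tW,\ 1)$.

\emph{Step 3. Switching the oscillation off.}
We now modify the triple outside the moving sphere $\hat s=0$. Let $\Psi_0$ be the fourfold primitive of $e^{-1/s}\mathbf 1_{s>0}$ that vanishes for $s\le0$, and let $\Psi=e^s\Psi_0$. Then
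\[
\Psi''''\ge\Psi'''\ge\Psi''\ge\Psi'>0\qquad\text{on }(0,\infty).
\]
For large $n$, the function $Q=n^{-2}\Psi(\hat s)$ consequently satisfies
\begin{equation}\label{eq:Q}
\LL Q\ge\Psi''(\hat s),\qquad(\partial_t+\LL^2)Q\ge n^2(1-\sigma-C/n)\Psi''''(\hat s)\ge\Psi''(\hat s).
\end{equation}
Let $\chi_2(s)$ be a cut-off that equals $1$ for $s\le2$ and vanishes for $s\ge3$. Let $\Phi(s)$ be smooth, with $\Phi=0$ for $s\le1$, $\Phi''>0$ on $(1,4)$, and $\Phi=s-s_*$ for $s\ge4$. Necessarily $s_*\in(1,4)$. For $r\ge\frac74$, we redefine
\begin{align*}
z&=\eps\chi_2G+\ell\,\LL\big(\chi_2(W+K_1Q)\big)+K_2\ell\,\Phi,\\
\mu&=\eps c_0+\ell\,\chi_2\,\partial_t(W+K_1Q).
\end{align*}
Then $\partial_tz=\Delta\mu$ still holds, and nothing has changed where $\hat s\le0$. We show that the constants $K_1,K_2$ can be chosen such that
\begin{equation}\label{eq:pos}
z/\ell\ge c>0\quad\text{and}\quad(\mu+\Delta z)/\ell\ge0\qquad\text{where }\hat s\ge-\sigma_1 .
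\end{equation}

For $s\le2$, \eqref{eq:W} and \eqref{eq:Q} show that both quotients are at least $\eps G/\ell+U+K_1\Psi''(\hat s)$. Here $|\eps G/\ell|\le Ce^{m-n/6}\le\sigma/4$. By \eqref{eq:corridor}, the sum is at least $\sigma/4$ where $|\hat s|\le\sigma_1$. Since $U$ is bounded, the same holds for $\hat s\ge\sigma_1$ if $K_1$ is large.

For $2\le s\le3$, the terms without $K_2$ contribute $O(1)$ to the first quotient and $O(n^2)$ to the second. As $\Phi\ge c$ and $\LL\Phi\ge cn^2$ there, a large $K_2$ gives \eqref{eq:pos}. For $s\ge3$, the quotients equal $K_2\Phi$ and $\eps c_0+K_2\LL\Phi$, and \eqref{eq:pos} is clear.

We can thus define $a\ge0$ for $\hat s>-\sigma_1$ as the ratio of the two smooth functions in \eqref{eq:pos}. It equals $1$ for $-\sigma_1<\hat s\le0$, and so it matches the coefficient of Step~2. In $B_4$, the spatial derivatives of order $q\le2$ of the numerator are $O(n^{2+q})$, and those of order $q=1,2$ of the denominator are $O(n^q)$. This proves (c). Dividing $(z,\mu)$ by $K_2n$ gives (a) and (b), with $c_*=\eps/(K_2n)$ and $r_*=3+s_*/n$.
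\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:1}(ii)}
We work in one dimension first. The solution of $G''=\beta G-1$ with $G(0)=G'(0)=0$ is even and satisfies $G\le-x^2/2$. It is therefore a core of some fixed order, with $\ell=1$ and $c_0=1$. Lemma~\ref{lem:cloak}, with a fixed $n$, provides an even triple with $z(0,t)=0$. For $|x|\ge4$, it satisfies $z=|x|-r_*$ and $\mu=c_*>0$.

Choose $L>5$ and $\chi\in C_c^\infty((5,L))$ with $0\le\chi\le1$ and $c_*\int\chi=1$. For $|x|\ge5$, we replace $z$ by the solution of $z''=-c_*\chi(|x|)$ with the same values and slopes at $\pm5$. This function is positive, and it is constant near $\pm L$. Equation \eqref{eq:triple} holds there with $a=c_*(1-\chi)/z\ge0$. The triple on $[-L,L]$ thus extends smoothly with period $2L$, and it is even about all multiples of $L$.

We rescale by \eqref{eq:scale} with $\rho=H/(2L)$, shift by $H/2$, and regard the result as a triple on $\R^d$ that depends only on $x_1$ and $t$. Then $z$ vanishes at all cell midpoints, and Lemma~\ref{lem:twins} applies with $A=CH^{-2}=CN^{2/d}$. \qed

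\subsection{Covering the sensors}
Let now $d\in\{2,3\}$. Let $\Gamma$ be the group generated by the reflections in the planes $x_i\in\Z$ and $x_1\in\frac12+\Z$, which we call mirrors. A function is called \emph{symmetric} if it transforms under $\Gamma$ like $\cos\pi x_1$. Such a function has mean zero on $\Omega$. For a finite nonempty set $X\subset\overline\Omega$, we write $X^*=\Gamma X$. With $\delta$ from Lemma~\ref{lem:core}, we fix an integer $\Lambda\ge100/\delta$.

\begin{lemma}\label{lem:cover}
Let $\rho>0$ and $k\in\mathbb N$, and assume that
\begin{equation}\label{eq:cluster}
\text{every closed ball of radius }k\rho\text{ contains at most }k\text{ points of }X^*.
\end{equation}
Then there is a $\Gamma$-invariant family of disjoint closed balls $\overline B(p,10r_p)$, with radii $r_p\in\{\rho\Lambda^{-j}/50:0\le j<k\}$, such that the balls $\overline B(p,\delta r_p)$ cover $X^*$ and each contain between $1$ and $k$ of its points.
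\end{lemma}

\begin{proof}
Join two points of $X^*$ if their distance is at most $\rho$. By \eqref{eq:cluster}, every connected component $Y$ has at most $k$ points. Put $\rho_j=\rho\Lambda^{-j}$, and let $n_j$ be the largest size of a subset of $Y$ with mutual distances greater than $\rho_j$. Since $1\le n_0\le\dots\le n_k\le k$, there is a least $j<k$ with $n_j=n_{j+1}$.

Every point of $Y$ then lies within distance $\rho_{j+1}$ of a subset realising $n_j$. Hence all distances in $Y$ are either at most $2\rho_{j+1}$ or greater than $\rho_j-2\rho_{j+1}$. This splits $Y$ into clusters. To each cluster we assign its barycentre $p$ and the radius $r_p=\rho_j/50$. Since $2\rho_{j+1}\le\delta r_p$, the cluster lies in $\overline B(p,\delta r_p)$.

Centres from the same component are at least $\rho_j/2$ apart, and centres from different components at least $\rho/2$. The large balls are therefore disjoint. The construction commutes with isometries, which gives the invariance.
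\end{proof}

If one of the large balls meets a mirror, then it meets its own image, and so it is centred on that mirror.

\subsection{Assembling the twins}
Small holes shift an eigenvalue of the Laplacian only slightly if their total capacity is small \cite{RT,CM}. For $N$ holes of radius $\rho$, this means that $N/\log(1/\rho)$ is small if $d=2$, and that $N\rho$ is small if $d=3$. This explains the radii in the following result.

\begin{theorem}\label{thm:3}
Let $d\in\{2,3\}$ and $\nu<\pi^{-2}$, and let $c_1>0$ be sufficiently small, depending on $\nu$. Let $X\subset\overline\Omega$ be nonempty with at most $N$ points, and set
\[
\rho=e^{-N/c_1}\quad\text{if }d=2,\qquad\rho=c_1/N\quad\text{if }d=3.
\]
If \eqref{eq:cluster} holds, then there are twins of equal mass for $X$ whenever $R\ge e^{Ck}\rho^{-2}$, where $C=C(\nu)$.
\end{theorem}

\begin{proof}
\emph{Step 1. The solution between the sensors.}
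Take the balls of Lemma~\ref{lem:cover}. Let $\theta$ be the minimum of $\|\nabla u\|^2/\|u\|^2$ over the symmetric functions $u\in H^1_{loc}(\R^d)$ that vanish on all holes $\overline B(p,6r_p)$. The holes lie within distance $\rho$ of $X^*$. We test with $f\cos\pi x_1$, where $f$ is the following function of $s=\operatorname{dist}(x,X^*)$, truncated to $[0,1]$:
\[
\frac{2\log(s/\rho)}{\log(1/\rho)}\quad\text{if }d=2,\qquad\frac s\rho-1\quad\text{if }d=3 .
\]
In both cases $\|1-f\|_{H^1(\Omega)}^2\le Cc_1$. Hence $\theta\le\pi^2+C\sqrt{c_1}<1/\nu$ for small $c_1$.

A minimiser $u$ can be chosen nonnegative in the slab $|x_1|<\frac12$. Outside the holes it solves $\Delta u+\theta u=0$ and is smooth up to their boundaries. Since the perforated slab is connected, $u$ is positive there. Thus $(u,0,-\theta)$ is a stationary triple outside the holes.

\emph{Step 2. Smoothing near a hole.}
Fix a ball and use the variables $\xi=(x-p)/r_p$ and $t/r_p^4$. Let $\ell=\xi_1$ if $p_1\in\frac12+\Z$ and $\ell=1$ otherwise. For $|\xi|<10$, we can write $u=\alpha\ell V$ with a constant $\alpha\ne0$ and $V\ge0$.

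If $\ell=\xi_1$, then $V$ is even in $\xi_1$. In this case we regard $V$ as a function on $\R^{d+2}$, by reading $|\xi_1|$ as the length of a vector in $\R^3$. In both cases $\Delta(\ell V)=\ell\Delta'V$, where $\Delta'$ is the Laplacian of $\R^{d'}$ and $d'$ is as in the proof of Lemma~\ref{lem:cloak}. Hence $(\Delta'+\vartheta)V=0$ for $6<|\xi|<10$, where $\vartheta=\theta r_p^2$ is small.

By Harnack's inequality, we may choose $\alpha$ such that $1\le V\le C$ on $|\xi|=9$. The maximum principle, and comparison with a radial harmonic function, then give
\[
c(|\xi|-6)\le V\le C\qquad\text{for }6\le|\xi|\le9.
\]
Since $V=0$ for $|\xi|\le6$, the distribution $(\Delta'+\vartheta)V$ is a measure on the sphere $|\xi|=6$ with density at least $c$.

We convolve $V$ in $\R^{d'}$ with a fixed smooth radial kernel that is positive in the open unit ball and zero outside. By the mean value property, a normalising factor of order one makes this convolution reproduce the solutions of $(\Delta'+\vartheta)v=0$. The result $\tilde V$ is bounded in $C^4(B_8)$ by an absolute constant. It vanishes for $|\xi|\le5$ and equals $V$ for $7\le|\xi|\le8$. Both $\tilde V$ and $(\Delta'+\vartheta)\tilde V$ are nonnegative, and
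\begin{equation}\label{eq:margin}
\tilde V\ge c\quad\text{for }\tfrac{11}2\le|\xi|\le8,\qquad
(\Delta'+\vartheta)\tilde V\ge c\quad\text{for }\tfrac{11}2\le|\xi|\le\tfrac{13}2 .
\end{equation}

\emph{Step 3. Filling the hole.}
Lemmas~\ref{lem:core} and~\ref{lem:cloak} provide a triple $(z_c,\mu_c,a_c)$, with parity $\ell$ and $c_0=0$, such that $z_c$ vanishes at the points of $X^*$ in this ball. We use the same value $n=Ck$ for all balls. Let $\chi\ge0$ be a radial cut-off that equals $1$ for $|\xi|\le\frac{11}2$ and vanishes for $|\xi|\ge\frac{13}2$. For $|\xi|\le8$, we set
\[
z=\alpha(\ell\tilde V+\eps_1\chi z_c),\qquad\mu=\alpha\eps_1\mu_c .
\]
Since $z_c$ is stationary and $\mu_c=0$ for $|\xi|\ge4$, we have $\partial_tz=\Delta\mu$. For $|\xi|\le5$, we take $a=a_c$.

For $4\le|\xi|\le8$, we have $z=\alpha\ell Z$ with $Z=\tilde V+\eps_1\chi\cdot(|\xi|-r_*)$. The function $|\xi|-r_*$ is positive and subharmonic there. By \eqref{eq:margin}, a small absolute constant $\eps_1>0$ therefore gives $Z\ge c$ and $(\Delta'+\vartheta)Z\ge0$. Hence $a=\Delta'Z/Z$ satisfies $a\ge-\vartheta$ and is bounded in $C^2$. It equals $a_c$ for $|\xi|\le5$ and $-\vartheta$ for $|\xi|\ge7$. After scaling back by \eqref{eq:scale}, the new triple matches $(u,0,-\theta)$.

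\emph{Step 4. Conclusion.}
We carry out this construction for one ball in each $\Gamma$-orbit and extend it by symmetry. This is consistent, because $z$ and $\mu$ have parity $\ell$ and $a$ is even. The local periods $2\pi n^{-4}r_p^4$ all divide $2\pi n^{-4}(\rho/50)^4$. We obtain a triple on $\R^d$ in which $z\not\equiv0$ is symmetric and vanishes on $X$. Moreover,
\[
1+\nu a\ge1-\nu\theta>0,\qquad|a|+|D^2a|\le Cn^4\max_pr_p^{-4}\le e^{Ck}\rho^{-4}.
\]
Lemma~\ref{lem:twins} now yields twins of equal mass.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}(ii)}
Let $d=2$, and let $X$ be any set of at most $N$ points. A ball of radius $1$ contains at most $k=C'N$ points of $X^*$, with an absolute integer $C'$. For small $c_1$ we have $k\rho\le1$, so \eqref{eq:cluster} holds. Theorem~\ref{thm:3} gives twins of equal mass for $R\ge e^{CN}$.

Let $d=3$ and $X=\{x_T\}$. The number of points of $X^*$ in a ball of radius $H$ is bounded by an absolute integer $k$. For small $c_1$ we have $k\rho=kc_1H^3\le H$, so \eqref{eq:cluster} holds again. Theorem~\ref{thm:3} gives twins of equal mass for $R\ge CN^2$. \qed

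\begin{remark}
The condition $\nu<\pi^{-2}$ cannot be relaxed. For twins of equal mass, testing with $(-\Delta)^{-1}z$ and integrating over one period gives
\[
\int\Big(\nu\|\nabla z\|^2-\|z\|^2+\langle y^3-y_r^3,z\rangle\Big)\,dt=0 .
\]
If $\nu\pi^2\ge1$, Poincar\'e's inequality forces $z\equiv0$.
\end{remark}

\begin{remark}
Two questions about irregular placements remain open. For $d=3$, Theorem~\ref{thm:3} gives the lower bound $N\ge cR^{1/2}$ for all sets that satisfy \eqref{eq:cluster} with a bounded $k$. For arbitrary sets, where $k$ may be of order $N$, it gives only $N\ge c\log R$. Further, Theorem~\ref{thm:1}(ii) concerns the midpoint grid, which is the arrangement used in the numerical tests of \cite{EFKR}. It does not exclude that other placements, for instance with tight clusters of sensors, can replace the mass measurement.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AFR} B.~Azmi, M.~Fritz, and S.~S.~Rodrigues. Stabilization to trajectories of nonisothermal Cahn-Hilliard equations. arXiv:2411.04018, 2024.
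\bibitem{AOT} A.~Azouani, E.~Olson, and E.~S.~Titi. Continuous data assimilation using general interpolant observables. \emph{J. Nonlinear Sci.}, 24:277--304, 2014.
\bibitem{AT} A.~Azouani and E.~S.~Titi. Feedback control of nonlinear dissipative systems by finite determining parameters -- a reaction-diffusion paradigm. \emph{Evol. Equ. Control Theory}, 3:579--594, 2014.
\bibitem{BG} H.~Brezis and T.~Gallouet. Nonlinear Schr\"odinger evolution equations. \emph{Nonlinear Anal.}, 4:677--681, 1980.
\bibitem{CH} J.~W.~Cahn and J.~E.~Hilliard. Free energy of a nonuniform system. I. Interfacial free energy. \emph{J. Chem. Phys.}, 28:258--267, 1958.
\bibitem{CM} D.~Cioranescu and F.~Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}, pages 45--93. Birkh\"auser, 1997.
\bibitem{DHPZ} G.~Del Sarto, M.~Hieber, F.~Palma, and T.~Z\"ochling. Continuous data assimilation for semilinear parabolic equations: a general approach by evolution equations. arXiv:2602.20769, 2026.
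\bibitem{DR} A.~E.~Diegel and L.~G.~Rebholz. Continuous data assimilation and long-time accuracy in a $C^0$ interior penalty method for the Cahn-Hilliard equation. arXiv:2106.14744, 2021.
\bibitem{EFKR} H.~Egger, M.~Fritz, K.~Kunisch, and S.~S.~Rodrigues. On feedback stabilisation for the Cahn-Hilliard equation and its numerical approximation. arXiv:2504.21150, 2025.
\bibitem{FK} C.~Foias and I.~Kukavica. Determining nodes for the Kuramoto-Sivashinsky equation. \emph{J. Dynam. Differential Equations}, 7:365--373, 1995.
\bibitem{FT} C.~Foias and R.~Temam. Determination of the solutions of the Navier-Stokes equations by a set of nodal values. \emph{Math. Comp.}, 43:117--133, 1984.
\bibitem{Gla} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13:203--210, 1963.
\bibitem{JT} D.~A.~Jones and E.~S.~Titi. Upper bounds on the number of determining modes, nodes, and volume elements for the Navier-Stokes equations. \emph{Indiana Univ. Math. J.}, 42:875--887, 1993.
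\bibitem{KKZ} V.~Kalantarov, A.~Kostianko, and S.~Zelik. Determining functionals and finite-dimensional reduction for dissipative PDEs revisited. arXiv:2111.04125, 2021.
\bibitem{Mes} V.~Z.~Meshkov. On the possible rate of decay at infinity of solutions of second order partial differential equations. \emph{Math. USSR-Sb.}, 72:343--361, 1992.
\bibitem{Mir} A.~Miranville. \emph{The Cahn-Hilliard Equation: Recent Advances and Applications}. SIAM, 2019.
\bibitem{NIST} F.~W.~J.~Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{RT} J.~Rauch and M.~Taylor. Potential and scattering theory on wildly perturbed domains. \emph{J. Funct. Anal.}, 18:27--59, 1975.
\bibitem{RS} S.~S.~Rodrigues and D.~A.~Seifu. Dynamical observers for parabolic equations with spatial point measurements. arXiv:2212.01879, 2022.
\bibitem{Sun} T.~Sun. A finite element continuous data assimilation framework for a Navier-Stokes-Cahn-Hilliard system. arXiv:2603.08765, 2026.
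\end{thebibliography}

\end{document}
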